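\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\AIXI}{\textsc{AIXI}}
\newcommand{\UCAI}{\textsc{UCAI}}
\newcommand{\RCAI}{\textsc{RCAI}}
\newcommand{\dbl}[1]{\llbracket#1\rrbracket}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Computable Variants of \AIXI{} \\ which Have a Grain of Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct Reflective Computable AI (\RCAI{}), a family of computable, exactly Bayes-optimal agents whose hypotheses are the programs of a terminating language \emph{extended with calls to the agent itself}. This gives a computable solution to the grain of truth problem, whose known general solutions use incomputable oracles. We also determine when such agents exist:
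1) if programs may call the agent's policy and its predictions, they exist for every language if and only if the horizon function satisfies $m(k)=k$ infinitely often;
2) if programs call only the policy and rewards are discounted, they exist for every language if and only if the tail sums of the discounts satisfy $\liminf_k\Gamma_{k+1}/\Gamma_k=0$;
3) under geometric discounting, the set of steps at which exact optimality is given up can be arbitrarily sparse, but cannot be finite.
\end{abstract}

\section{Introduction}

\AIXI{} \citep{Hutter05} models an agent that acts optimally for a Bayesian mixture of programs. It is incomputable \citep{LH15comp}. \citet{Katayama} obtained a variant, \UCAI{}, that is exactly computable with probability 1, by taking the programs from a terminating language and randomizing the low-order digits of the prior.

Neither agent is part of the world it believes in. An environment that contains a copy of the agent is in general missing from the mixture, and then the guarantees of Bayesian learning are lost. The \emph{grain of truth problem} \citep{KL93,Hutter09} asks for a large class that contains its own Bayes-optimal agent. \citet{LTF16} solved it with the reflective oracles of \citet{FTC15}; see also \citet{Wyeth25} and \citet{Meulemans25}. These solutions can be made limit computable, but they are not computable. To our knowledge, computable solutions were known only for special classes, such as trigger strategies in the prisoner's dilemma.

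In this paper we determine when one agent can be computable, exactly Bayes-optimal, and available as a subroutine to its own hypotheses. We start from any terminating language and let its programs ask what the agent would do, and what it would predict, after any history up to the present step.

We prove four main theorems. The first shows that if the horizon function divides time into episodes, of any lengths, then every computable prior is within a factor $1\pm\delta$ of a computable prior that has such an agent. The agent's policy and its infinite mixture take rational values and are computed exactly. The second shows that the random prior of \UCAI{} works with probability 1, provided that the expected number of calls is finite and computable. The third gives agents for infinite discounted horizons. The fourth shows that the conditions on the horizon cannot be weakened: when they fail, a single terminating program makes the agent incomputable under every prior.

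There are three obstacles to the construction.
\begin{description}
\item[Problem 1] The mixture and the policy are defined in terms of each other, and a computable map of a square to itself may have no computable fixed point \citep{Baigger}.
\item[Problem 2] Ties cannot be perturbed away as they are in \UCAI{}. An agent that plays matching pennies against its own copy has to randomize, so two infinite series have to be exactly equal.
\item[Problem 3] The best action now depends on what copies of the agent do later, which depends on what copies do later still.
\end{description}
A reflective oracle settles all three with one infinite-dimensional fixed point, at the price of computability. \RCAI{} treats them separately.
\begin{enumerate}
\item It computes an approximate fixed point and moves the error into the prior weights of lookup tables. Tables make no calls, so this correction causes no further error.
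\item It searches among pairs of a rational belief and an \emph{exact} best response. The belief is chosen first, ties included, and the prior is then fitted to it.
\item It breaks the regress at steps beyond which the agent cares little or not at all. Our converse shows that such steps are necessary.
\end{enumerate}

Several ingredients have precedents. Terminating languages, perturbed priors and programs that send the agent to heaven or hell are used by \citet{Katayama}. \citet{LH15bad} design priors that make a given policy optimal. Approximate fixed points are computed step by step in weak calibration \citep{KF08} and logical induction \citep{LI16}, which do not aim at exact Bayesian mixtures or optimal policies. \citet[Theorem 5.1]{FTC15} reduce \emph{finite} closed sets of bounded queries to finite games. \citet{Kusum} studies hypotheses that call the predictor, relative to a reflective oracle. Our use of Sard's theorem follows \citet{Harsanyi}. Our converse uses a form of the locking sequences of \citet{BB75}. It is related to the computable strategies without computable best responses of \citet{NZ96}, but it holds for every prior and, for the usual horizons, for approximate best responses too.

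Section~\ref{sec:prep} fixes the notation. Section~\ref{sec:contrib} defines \RCAI{} and states the theorems, and Section~\ref{sec:concl} discusses them. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preparation}\label{sec:prep}

\subsection{Histories and Environments}

The set $\cA$ of actions is finite and contains $0$ and $1$. The set $\cE$ of percepts is finite. Each percept $e$ has a rational reward $r(e)\in[0,1]$, and there are percepts $e^0,e^1$ with rewards $0,1$. A \emph{history} $h$ is a finite list of action-percept pairs. Its length is $|h|$, the empty history is $[]$, and we say that $h$ is \emph{at step} $|h|+1$.

\begin{definition}[Policy, predictor, environment]
A \emph{policy} $\pi$ gives a distribution $\pi(\cdot\mid h)$ on $\cA$ for each $h$. A \emph{predictor} $\xi$ gives a distribution $\xi(\cdot\mid ha)$ on $\cE$ for each $h$ and $a$. The probabilities with $h$ at step $k$ are their \emph{entries at step $k$}. An \emph{environment} is a nonnegative function $\nu$ on histories with $\nu([])=1$ and $\sum_e\nu(hae)=\nu(h)$ for all $h,a$.
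\end{definition}

A predictor determines an environment by the chain rule, and a positive environment determines a predictor by division. We use one letter for both. A real-valued function is \emph{computable} if it can be approximated to any requested precision.

\begin{definition}[Table]
A \emph{table of depth $n\ge1$} is a function $\tau$ from $\{(h,a):|h|<n\}$ to $\cE$. It denotes the deterministic environment $\dbl{\tau}$ that answers $\tau(h,a)$ during the first $n$ steps and then repeats its last percept forever.
\end{definition}

\subsection{Horizons and Action Values}

An \emph{objective} consists of a computable sequence of positive rationals $\gamma_t$ and a horizon function $m$. Either $m$ is computable, nondecreasing and integer-valued with $m(k)\ge k$, or $m\equiv\infty$ and $\sum_t\gamma_t$ is a finite computable real. Put
\[
\Gamma_k=\sum_{t=k}^{m(k)}\gamma_t .
\]
\citet{Katayama} uses finite horizons with $\gamma_t=1$, and \citet{LTF16} use $m\equiv\infty$.

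Let $h$ be at step $k$. A \emph{plan} $\sigma$ at $h$ selects an action for $h$ and for each extension of $h$ at a step up to $m(k)$. The action value is
\[
Q_\xi(h,a)=\sup_{\sigma:\,\sigma(h)=a}\Ex_\xi^\sigma\Big[\sum_{t=k}^{m(k)}\gamma_t\,r(e_t)\Bigm| h\Big].
\]
This is the expectimax expression of \AIXI{}, divided by $\xi(h)$. A policy $\pi$ is \emph{optimal for $\xi$ at step $k$} if, for every $h$ at step $k$, every $a$ with $\pi(a\mid h)>0$ maximizes $Q_\xi(h,\cdot)$. As in the two papers just cited, all histories count.

\begin{definition}[Episodic objective]
A \emph{cut} is a number $n$ with $n=0$ or $m(n)=n$. The objective is \emph{episodic} if it has infinitely many cuts.
\end{definition}

For example, $m(k)$ may be the least power of two that is at least $k$. The environment is not reset at a cut.

For an infinite set $S$ of steps and $k\in S$, we write $k^+$ for the next element of $S$ and put $\Gamma_k^+=\sum_{t=k^+}^{m(k)}\gamma_t$. If $m\equiv\infty$, then $\Gamma_k^+=\Gamma_{k^+}$.

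\subsection{Classical Results}

\emph{Kakutani's theorem} says that a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. The case of \emph{Sard's theorem} that we need concerns a $C^1$ map from an open subset of $\mathbb R^p$ to $\mathbb R^d$ with $p\le d$. It says that the points where the derivative is not surjective have an image of measure zero.

Let $\varphi_i$ be the $i$th partial computable function. An oracle has \emph{PA degree} if it computes a total function into $\{0,1\}$ that agrees with $\varphi_i(i)$ whenever $\varphi_i(i)\in\{0,1\}$. Such oracles are incomputable, and they form a set of measure zero \citep{JS72}.

\section{Contributions}\label{sec:contrib}

We first let programs call the agent. We then construct computable agents, and finally show that the constructions cover every objective for which this can be done.

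\subsection{Generalizing \UCAI{}}

\subsubsection{Programs that Call the Agent}

\begin{definition}[Terminating model with calls]\label{def:model}
A \emph{terminating model with calls}, or \emph{model}, is a decidable set $\cM$ of programs with an environment $\dbl{q}^{\pi,\xi}$ for every $q\in\cM$, policy $\pi$ and predictor $\xi$, such that:
\begin{description}
\item[(M1)] one algorithm approximates $\dbl{q}^{\pi,\xi}(h)$ to any precision, for all $q,h,\pi,\xi$, given access to approximations of the entries of $\pi$ and $\xi$;
\item[(M2)] $\dbl{q}^{\pi,\xi}(h)$ depends only on entries at steps up to $|h|$;
\item[(M3)] from a table $\tau$ one can compute a program, also written $\tau$, that denotes $\dbl{\tau}$ for all $\pi,\xi$.
\end{description}
A program or a model \emph{calls only the policy} if its environments do not depend on $\xi$.
\end{definition}

By (M1), $\dbl{q}^{\pi,\xi}(h)$ is continuous in the entries. Condition (M2) permits calls about the present step and about histories that never occurred. It forbids calls about later steps.

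The main examples are \emph{sampling models}. Take a terminating language of interactive programs that can express tables, such as the primitive recursive programs or G\"odel's System T. Add fair coins and two primitives, which draw an action from $\pi(\cdot\mid h')$ and a percept from $\xi(\cdot\mid h'a')$. A call about a step later than the current one returns a fixed default. Each interaction step terminates whatever the coins and calls return. By K\"onig's lemma, the first $n$ steps of $q$ have a finite tree of executions, which gives (M1). We write $N_q(n)$ for the largest number of calls on a branch of this tree.

\subsubsection{Reflective Agents}

A \emph{prior} is a summable function $w:\cM\to(0,\infty)$. It is \emph{normalized} if its sum is $1$.

\begin{definition}[Reflective agent]
A \emph{reflective agent for $w$ on $S$} is a pair $(\pi,\xi)$ such that
\begin{equation}\label{eq:reflect}
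\xi(h)=\frac{\sum_q w(q)\,\dbl{q}^{\pi,\xi}(h)}{\sum_q w(q)}\qquad\text{for every }h,
\end{equation}
and $\pi$ is optimal for $\xi$ at every step in $S$. When $S$ is not mentioned, it is the set of all steps. An \RCAI{} is a reflective agent whose $\pi$ and $\xi$ are computable.
\end{definition}

\subsection{Making Reflective Agents Computable}

In this subsection, $\cM$ is a model, $\rho$ is a computable normalized prior on it, and $\delta\in(0,1)$ is rational.

\subsubsection{Episodic Horizons}

\begin{theorem}[Computability of \RCAI{}]\label{th:episodic}
If the objective is episodic, there are a computable normalized prior $w$ with
\[
(1-\delta)\rho(q)\le w(q)\le(1+\delta)\rho(q)\qquad\text{for all }q
\]
and a reflective agent $(\pi,\xi)$ for $w$ whose entries are rational numbers that an algorithm outputs exactly.
\end{theorem}

Every program has positive weight in \eqref{eq:reflect}, and yet the sum is a rational number. The action values are then rational too, so the agent can decide its ties.

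The prior in Theorem~\ref{th:episodic} is built together with the agent. The next theorem shows that it can instead be drawn at random, by the rule of \citet{Katayama}.

\begin{theorem}[Almost every prior]\label{th:random}
Let the objective be episodic and let $\cM$ be a sampling model. Suppose that $\sum_q\rho(q)N_q(n)$ is finite and computable as a function of $n$. Put $w(q)=\rho(q)(1-\delta d_q)$, where the $d_q$ are independent and uniform on $[0,1]$. There is an algorithm that reads the digits of the $d_q$ and, with probability 1, computes a reflective agent for $w$.
\end{theorem}

The hypothesis holds for every $\rho$ if $N_q(n)$ has a computable bound independent of $q$. In any sampling model $\{q_1,q_2,\dots\}$, it holds for $\rho(q_j)$ proportional to $2^{-j}/(1+N_{q_j}(j))$.

\subsubsection{Discounted Horizons}

With $m\equiv\infty$, every decision depends on the whole future. It turns out to be enough that this dependence is sometimes weak.

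\begin{theorem}[Discounted \RCAI{}]\label{th:discount}
Let $m\equiv\infty$ and let $\cM$ call only the policy. Let $S$ be an infinite decidable set with $\liminf_{k\in S}\Gamma_k^+/\Gamma_k=0$. Then there are a computable normalized prior $w\ge(1-\delta)\rho$ and an \RCAI{} for $w$ on $S$. The entries of its policy are rational and are computed exactly.
\end{theorem}

For example, let $\gamma_t=2^{-j^2}$ for $2^j\le t<2^{j+1}$. At $k=2^{j+1}-1$ we have $\Gamma_{k+1}/\Gamma_k\le2^{1-j}$, so $S$ may be the set of all steps.

\subsubsection{The Grain of Truth}

A language with sampling calls can describe policies and multi-agent games as well as environments. In a game, at each step all players act and then each receives a percept. We call the language \emph{compositional} if a game, run together with policies for all players but one, is again an environment program. The two languages named above are compositional.

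\begin{corollary}[A computable grain of truth]\label{cor:grain}
Take the sampling model of a compositional language, and answer its calls by the agent of Theorem~\ref{th:episodic}, or of Theorem~\ref{th:discount} with $S$ the set of all steps. Let $\mathcal P$ and $\mathcal G$ be the resulting classes of policies and games.
\begin{enumerate}
\item Every member of $\mathcal P$ and $\mathcal G$ runs on a probabilistic Turing machine without an oracle.
\item $\mathcal P$ contains every call-free policy of the language, the Bayes-optimal policy $\pi$, and every modification of $\pi$ expressible in the language.
\item In every game in $\mathcal G$, against any opponents in $\mathcal P$, a player faces an environment of positive prior weight.
\end{enumerate}
\end{corollary}
\begin{proof}
Calls can be answered by computing the rational entries and sampling from them. The policy $\pi$ is the program that makes one call about the current history. The last item is compositionality.
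\end{proof}

This is the strong grain of truth property of \citet[Definition 4]{Wyeth25}. In particular, any number of copies of the agent can play an unknown game in $\mathcal G$. For each of them, the true law of its history is absolutely continuous with respect to the law it believes in. Its forecasts of its entire future therefore converge to the true ones in total variation, almost surely \citep{BD62}.

\subsection{The Limits of Computable Reflection}

\begin{theorem}[Incomputability]\label{th:converse}
Let $S$ be infinite and decidable. Suppose that
\begin{description}
\item[(a)] $\liminf_{k\in S}\Gamma_k^+/\Gamma_k>0$, or
\item[(b)] $S$ is the set of all steps and the objective is not episodic.
\end{description}
Then there is a program $q^*$ satisfying (M1) and (M2) with the following property. For every model containing $q^*$ and every prior $w$, computable or not, any oracle that computes a reflective agent for $w$ on $S$ has PA degree.

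In case (a), $q^*$ calls only the policy, and the oracle need only compute $\pi$. In that case the conclusion holds even if the actions used at each step $k\in S$ are merely within $\Gamma_k^+/3$ of the best action value.
\end{theorem}

Let $S$ be the set of all steps. For geometric discounting, and for $\gamma_t=1$ with $m(k)=k+1$ or $m(k)=2k$, the program $q^*$ runs in polynomial time and draws at most one sample from $\pi$ per step. So the obstruction is present in ordinary languages. Since oracles of PA degree have measure zero, a random prior does not remove it.

Call an objective \emph{solvable on $S$} for a family of models if every model in the family has a prior with an \RCAI{} on $S$. We omit $S$ when it is the set of all steps.

\begin{corollary}[Characterization]\label{cor:iff}\leavevmode
\begin{enumerate}
\item An objective is solvable for all models if and only if it is episodic.
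\item An objective with $m\equiv\infty$ is solvable for the models that call only the policy if and only if $\liminf_k\Gamma_{k+1}/\Gamma_k=0$.
\item For those models, geometric discounting is solvable on an infinite decidable set $S$ if and only if $S$ has arbitrarily long gaps. The number of omitted steps among the first $n$ can be at most $g(n)$, for any computable nondecreasing unbounded $g:\mathbb N\to\mathbb N$, but it cannot be bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency is given by Theorems~\ref{th:episodic} and~\ref{th:discount}. For necessity, apply Theorem~\ref{th:converse} to the model consisting of $q^*$ and the tables. For $\gamma_t=\gamma^t$ we have $\Gamma_k^+/\Gamma_k=\gamma^{k^+-k}$. To meet the bound $g$, omit a run of $j$ steps for each $j$, placed after $g$ has reached $1+\dots+j$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that an agent can be computable and exactly Bayes-optimal for a rich class of environments that contain the agent. Once the hypotheses terminate and the prior may be perturbed, neither self-reference nor ties prevent this. What decides the matter is the horizon. If each decision gives enough weight to the next one, copies of the agent can pass the result of an arbitrarily long computation back to an early step.

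The results have limitations. Unlike the class of a reflective oracle, our classes do not contain every computable environment; by diagonalization, no computable mixture dominates them all \citep{Sterkenburg}. We obtain an agent for a prior near the given one, or for almost every perturbation of it, and we make no claim for the unperturbed prior. The algorithms use exhaustive search and are not efficient. Finally, a grain of truth guarantees correct prediction, but a Bayes-optimal agent may still explore too little \citep{LH15bad}.

\appendix

\section{The Detailed Proofs}\label{sec:proofs}

Appendix~\ref{sec:mixtures} contains two lemmas on mixtures. Appendix~\ref{sec:finite} studies reflective agents up to a cut, and Appendix~\ref{sec:main} proves the four theorems. Whenever we search for an object satisfying strict inequalities between computable reals, we test all candidates in parallel with increasing precision. Such a search halts if a suitable candidate exists.

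\subsection{Lemmas on Mixtures}\label{sec:mixtures}

Let $\Lambda_n$ be the vector space of real functions $\beta$ on histories of length at most $n$ such that $\sum_e\beta(hae)=\beta(h)$ for all $a$ and all $|h|<n$. Every environment restricts to an element of $\Lambda_n$.

\begin{lemma}[Tables span the environments]\label{lem:tables}
Let $n\ge1$.
\begin{enumerate}
\item Given a predictor $\nu$, draw a table $\tau$ of depth $n$ by choosing the values $\tau(h,a)$ independently from $\nu(\cdot\mid ha)$. Then $\Ex\,\dbl{\tau}(h)=\nu(h)$ for $|h|\le n$.
\item One can compute a set $T_n$ of tables of depth $n$ that forms a basis of $\Lambda_n$.
\item For every model, prior $w$, policy $\pi$ and predictor $\xi$, the mixture $\sum_qw(q)\dbl{q}^{\pi,\xi}$ is positive on all histories.
\end{enumerate}
\end{lemma}
\begin{proof}
The event $\dbl{\tau}(h)=1$ prescribes $\tau$ at $|h|$ distinct arguments, and the product of their probabilities is $\nu(h)$. This proves the first item. It follows that the span of the tables contains every positive element of $\Lambda_n$. These elements form a nonempty open set, so the span is $\Lambda_n$, and Gaussian elimination finds a basis. The third item holds because every history has probability $1$ under some table.
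\end{proof}

We write $[D]_\tau$, for $\tau\in T_n$, for the coordinates of $D\in\Lambda_n$ in this basis.

\begin{lemma}[Locked histories]\label{lem:lock}
Let $\mu$ be a predictor and $\xi$ a positive environment with $\xi\ge c\mu$ for some $c>0$. Let $\varepsilon\in(0,1)$. There is a nonempty set of histories, called \emph{locked}, such that for each locked $h$:
\begin{enumerate}
\item for every $a$ there is $e$ such that $\mu(e\mid ha)>0$ and $hae$ is locked;
\item for every plan $\sigma$ at $h$ and every step $t$ that it covers,
\[
\big|\Ex^\sigma_\xi[r(e_t)\mid h]-\Ex^\sigma_\mu[r(e_t)\mid h]\big|\le\varepsilon .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi=\sup_h\mu(h)/\xi(h)$, so that $1\le\Phi\le1/c$. Call $h$ locked if $\mu(h)/\xi(h)\ge(1-\varepsilon)\Phi$. For each $a$, some $e$ in the support of $\mu(\cdot\mid ha)$ has $\mu(e\mid ha)\ge\xi(e\mid ha)$. Appending $ae$ then does not decrease the ratio, which proves the first item.

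For every extension $g$ of a locked $h$,
\[
\frac{\xi(g)}{\xi(h)}\ge\frac{\mu(g)}{\Phi\,\xi(h)}\ge(1-\varepsilon)\frac{\mu(g)}{\mu(h)} .
\]
So under any plan, the conditional law of $e_t$ under $\xi$ is $1-\varepsilon$ times its law under $\mu$, plus a nonnegative remainder of mass $\varepsilon$. The second item follows because rewards lie in $[0,1]$.
\end{proof}

\subsection{Reflective Agents up to a Cut}\label{sec:finite}

Let $n$ be a cut. Let $\Pi_n$ be the product of simplices formed by the policy entries at steps up to $n$. A positive $\beta\in\Lambda_n$ determines predictor entries $\beta(hae)/\beta(h)$ at these steps. It also determines their action values, because $m(k)\le m(n)=n$ for $1\le k\le n$.

Let $O_n$ be the set of $(\pi,\beta)\in\Pi_n\times\Lambda_n$ such that $\beta$ is positive and $\pi$ is optimal for $\beta$ at all steps up to $n$. By (M2), for positive $\beta$ we may define
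\[
F_w(\pi,\beta)=\sum_qw(q)\dbl{q}^{\pi,\beta}\in\Lambda_n .
\]
The series converges uniformly, so $F_w$ is continuous. It is computable if $w$ is computable and normalized: add terms until the remaining weight is small.

An \emph{$n$-solution for $w$} is a pair $(\pi,\beta)\in O_n$ with $F_w(\pi,\beta)=\beta$. The only $0$-solution is $\beta([])=\sum_qw(q)$. The restriction of a solution to a smaller cut is a solution. For an episodic objective, a sequence of solutions at all cuts, each extending the previous one, determines a reflective agent.

\begin{lemma}[Solutions extend]\label{lem:extend}
If $n<n'$ are cuts, every $n$-solution for $w$ extends to an $n'$-solution for $w$.
\end{lemma}
\begin{proof}
Fix the entries of the given solution. Let $X$ be the compact convex set of all choices of policy and predictor entries at steps $n+1,\dots,n'$. For $x\in X$, let $\beta_x\in\Lambda_{n'}$ be the sum $\sum_qw(q)\dbl{q}$, with calls answered by the fixed entries and by $x$. It is positive and continuous in $x$. By (M2), it agrees with the given solution up to length $n$.

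Map $x$ to the set of $x'\in X$ such that the predictor entries of $x'$ are those of $\beta_x$, and the policy entries of $x'$ are supported on actions that are best for the predictor entries of $x$. This set is nonempty and convex. The graph is closed because $\beta_x$ and the action values are continuous. Kakutani's theorem gives a fixed point $x$. Its policy, together with $\beta_x$, is the required extension.
\end{proof}

For $h$ at step $k\le n$ and a plan $\sigma$ at $h$, define
\[
L_{h,\sigma}(\beta)=\sum_g\gamma_{|g|}\,r(g)\,\beta(g).
\]
Here $g$ ranges over the extensions of $h$ with $k\le|g|\le m(k)$ whose actions after $h$ follow $\sigma$, and $r(g)$ is the reward of the last percept. This is a linear form with rational coefficients, and
\begin{equation}\label{eq:linear}
\beta(h)\,Q_\beta(h,a)=\max_{\sigma:\,\sigma(h)=a}L_{h,\sigma}(\beta).
\end{equation}
Classify the pairs $(\pi,\beta)\in\Pi_n\times\Lambda_n$ with positive $\beta$ by the signs, in $\{-,0,+\}$, of all the forms $\pi(a\mid h)$ and $L_{h,\sigma}(\beta)-L_{h,\sigma'}(\beta)$. We call the nonempty classes \emph{cells}. Each cell is a convex, relatively open subset of an affine space defined over $\mathbb Q$.

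\begin{lemma}[Geometry of best responses]\label{lem:cells}\leavevmode
\begin{enumerate}
\item $O_n$ is a union of finitely many cells, which can be listed effectively.
\item For cuts $n<n'$, restriction maps each cell of $O_{n'}$ into one cell of $O_n$.
\item Each cell of $O_n$ has dimension at most $\dim\Lambda_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:linear}, the signs decide membership in $O_n$. Linear programming decides which patterns of signs occur. The forms used at $n$ are among those used at $n'$. This proves the first two items.

On a cell of $O_n$, the support $A_h$ of $\pi(\cdot\mid h)$ is constant. So $\pi$ ranges over a set of dimension $s=\sum_h(|A_h|-1)$. For $a\in A_h$, choose a plan $\sigma_{h,a}$ that attains \eqref{eq:linear} throughout the cell. Fix $a_h\in A_h$. The $s$ forms
\[
\ell_{h,a}=L_{h,\sigma_{h,a}}-L_{h,\sigma_{h,a_h}},\qquad a\in A_h\setminus\{a_h\},
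\]
vanish on the cell. It suffices to show that they are linearly independent on $\Lambda_n$.

Let $h$ be at step $k$. Put $D_{h,a}(g)=1$ if $g$ continues $h$ with action $a$ and all its percepts from step $k$ on are $e^1$. Put $D_{h,a}(g)=-1$ if the same holds with $e^0$, and $D_{h,a}(g)=0$ otherwise. Then $D_{h,a}\in\Lambda_n$.

The value $L_{h,\sigma}(D_{h,a})$ is $\Gamma_k$ if $\sigma(h)=a$, and $0$ otherwise. For $h'\ne h$ at a step $k'\ge k$, the value $L_{h',\sigma}(D_{h,a})$ is $\Gamma_{k'}$ if $D_{h,a}(h')=1$, and $0$ otherwise, so it does not depend on $\sigma$. Hence $\ell_{h,a}(D_{h,a})=\Gamma_k$, while $\ell_{h',a'}(D_{h,a})=0$ for every other index $(h',a')$ with $|h'|\ge|h|$. With the indices ordered by length, the matrix of these values is triangular with nonzero diagonal.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{th:episodic}]
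Let $0=n_0<n_1<\cdots$ be the cuts. We compute normalized priors $w_i$ and rational $n_i$-solutions $x_i$ for $w_i$, such that $x_{i+1}$ extends $x_i$ and
\begin{equation}\label{eq:drift}
|w_{i+1}(q)-w_i(q)|\le\delta2^{-i-1}\rho(q)\qquad\text{for all }q .
\end{equation}
Start with $w_0=\rho$ and its $0$-solution.

Given $w_i$ and $x_i$, write $n=n_{i+1}$. Search for a rational $x=(\pi,\beta)\in O_n$ that extends $x_i$ and whose error $D=\beta-F_{w_i}(x)$ satisfies
\begin{equation}\label{eq:small}
\big|[D]_\tau\big|<\delta2^{-i-1}\rho(\tau)\qquad\text{for all }\tau\in T_n .
\end{equation}
Membership of a rational point in $O_n$ is decidable, and both sides of \eqref{eq:small} are computable.

To see that the search halts, use Lemma~\ref{lem:extend} to extend $x_i$ to an $n$-solution $x^*$ for $w_i$. Its error is zero. By Lemma~\ref{lem:cells}, its cell lies in $O_n$. Since $x_i$ is rational, the points of that cell which extend $x_i$ form a relatively open subset of a rational affine space. So $x^*$ is a limit of rational points of this subset. By continuity, one of them satisfies \eqref{eq:small}.

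Let $x_{i+1}$ be the point found. Put $w_{i+1}(\tau)=w_i(\tau)+[D]_\tau$ for $\tau\in T_n$, and keep the other weights. Then \eqref{eq:drift} holds, so $w_{i+1}\ge(1-\delta)\rho>0$. Tables make no calls, and therefore
\[
F_{w_{i+1}}(x_{i+1})=F_{w_i}(x_{i+1})+D=\beta .
\]
Thus $x_{i+1}$ is an exact solution for $w_{i+1}$. Evaluating at $[]$ shows that $w_{i+1}$ is normalized.

By \eqref{eq:drift}, the limit $w$ of the $w_i$ satisfies $|w-w_i|\le\delta2^{-i}\rho$. So $w$ is computable, normalized, and within the stated bounds. The union $(\pi,\xi)$ of the $x_i$ is rational and exactly computable, and $\pi$ is optimal for $\xi$ at every step. For each $h$ and all $i$ with $n_i\ge|h|$, we have $\xi(h)=\sum_qw_i(q)\dbl{q}^{\pi,\xi}(h)$. Letting $i\to\infty$ gives \eqref{eq:reflect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Fix a cut $n\ge1$ and a cell $C$ of $O_n$. Give $C$ and $\Lambda_n$ rational coordinates and the maximum norm. The solutions in $C$ are the zeros of $H(\pi,\beta)=\beta-F_w(\pi,\beta)$.

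\emph{Smoothness.} For $|h|\le n$, the execution tree gives $\dbl{q}^{\pi,\beta}(h)$ as an explicit polynomial in the entries. If every distribution that answers a call changes by at most $\eta$ in total variation, coupling the two executions shows that this value changes by at most $N_q(n)\eta$. On a closed rational cube $B\subset C$, the entries are rational functions with positive denominators. So the derivative of $\dbl{q}$ on $B$ is bounded by $KN_q(n)$, where $K$ is computable from $B$ and independent of $q$.

The series $\sum_q\rho(q)N_q(n)$ has nonnegative terms and a computable sum, so its tails can be bounded effectively. Hence $H$ is $C^1$ on $C$. Moreover, $H$ and its derivative can be approximated uniformly on $B$, to any precision, from the digits of the $d_q$.

\emph{Regularity.} Condition on all $d_q$ with $q\notin T_n$. Then $H=\Psi-\theta$, where $\Psi$ is a fixed $C^1$ map and $\theta=\sum_{\tau\in T_n}w(\tau)\dbl{\tau}$ has a density on $\Lambda_n$. By Lemma~\ref{lem:cells}, $\dim C\le\dim\Lambda_n$. Sard's theorem therefore shows that, almost surely, the derivative of $H$ is surjective at every zero. There are countably many cuts and cells. So the following holds with probability 1: for every cut $n\ge1$, every $n$-solution lies in a cell of dimension $\dim\Lambda_n$, and $H'$ is invertible at that solution. Assume this from now on.

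\emph{Certificates.} A \emph{certificate} consists of a cell $C\subset O_n$ of dimension $\dim\Lambda_n$, a closed cube $B\subset C$ with rational center $z_0$ and rational radius $s>0$, and an invertible rational matrix $J$. We require that $f(z)=z-JH(z)$ satisfy
\[
\max_B\|f'\|<\tfrac12,\qquad\|f(z_0)-z_0\|<\tfrac s2 .
\]
Certificates can be enumerated from the digits of the $d_q$. For a certificate, $f$ is a contraction of $B$ into its interior. So $B$ contains exactly one solution, which lies in its interior and is computed by iterating $f$. Conversely, every solution $x$ lies in certified cubes of arbitrarily small radius. To obtain one, take $J$ close to $H'(x)^{-1}$, then $s$ small, and then $z_0$ close enough to $x$.

\emph{The algorithm.} Find any certificate at the first positive cut; one exists by Lemma~\ref{lem:extend}. Suppose that $(C,B,J)$ certifies a solution $x$ at some cut. Search for a certificate $(C',B',J')$ at the next cut such that restriction maps $B'$ into $B$. This condition is decided by checking the vertices of $B'$. The solution in $B'$ restricts to a solution in $B$, which must be $x$.

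This search halts. By Lemma~\ref{lem:extend}, $x$ extends to a solution $x'$. By Lemma~\ref{lem:cells}, the cell of $x'$ restricts into $C$. Since $B$ is a neighborhood of $x$ in $C$, every small enough certified cube containing $x'$ restricts into $B$. We thus compute solutions at all cuts, each extending the previous one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:discount}]
We first choose the policy together with a target value $v(h)$ for each history. We then add to the prior small chances of heaven and hell that make these targets exact.

\emph{Blocks and budgets.} Compute $k_1<k_2<\cdots$ in $S$ such that $\Gamma_{k_i}^+<\delta2^{-i-2}\Gamma_{k_i}$. Put $\varepsilon_k=\delta2^{-k-1}+\delta2^{-i-1}$ if $k=k_i$, and $\varepsilon_k=\delta2^{-k-1}$ for the other $k\ge1$. Then $\sum_k\varepsilon_k=\delta$. Define
\[
c_k=1-\sum_{j\le k}\varepsilon_j,\qquad B_k=\varepsilon_k\Gamma_k .
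\]
Let $s_k=\Gamma_k^+$ if $k$ is one of the $k_i$, and $s_k=0$ otherwise. In both cases $s_k<B_k/2$.

\emph{Block $i$} consists of the steps from $k_{i-1}^+$ to $k_i^+-1$, where $k_0^+$ means $1$. Its steps up to $k_i$ are \emph{active}, and the others are \emph{passive}. Every step in $S$ is active, and so is the first step of every block. At passive steps, $\pi$ plays $0$.

Let $\nu^\pi=\sum_q\rho(q)\dbl{q}^\pi$. It is positive, and its entries at step $k$ are continuous computable functions of the entries of $\pi$ at steps up to $k$. For $h$ at step $k$ and a function $v$ on histories, put
\[
Y_v(h,a)=\sum_e\nu^\pi(e\mid ha)\big(c_k\gamma_kr(e)+v(hae)\big).
\]

\emph{Choosing the policy.} Suppose that $\pi$ is fixed before block $i$. A \emph{candidate} specifies $\pi(\cdot\mid h)$ and a number $v(h)$ for every $h$ at an active step of the block. Let $\bar v$ equal $v$ at these steps and $0$ at step $k_i^+$. At the passive steps, define $\bar v(h)=\max_aY_{\bar v}(h,a)$ by backward recursion. Search for a rational candidate such that, for every $h$ at an active step $k$ of the block,
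\begin{align}
Y_{\bar v}(h,a)+s_k&<v(h)&&\text{for all }a,\label{eq:lower}\\
v(h)&<Y_{\bar v}(h,a)+B_k&&\text{whenever }\pi(a\mid h)>0.\label{eq:upper}
\end{align}

Such a candidate exists. For any real policy entries on the active steps, define $v(h)=\max_aY_{\bar v}(h,a)+B_k/2$ by backward recursion. The resulting numbers $Y_{\bar v}(h,a)$ are continuous in these entries. By Kakutani's theorem, some choice of entries is supported on the maximizers of its own $Y_{\bar v}(h,\cdot)$. For that choice, \eqref{eq:lower} and \eqref{eq:upper} hold because $s_k<B_k/2$. The inequalities are strict, so they also hold for nearby rational candidates with the same supports.

For the candidate found, backward induction gives
\begin{equation}\label{eq:bound}
0\le\bar v(h)\le c_{k-1}\Gamma_k\le\Gamma_k\qquad\text{for $h$ at step $k$ of the block}.
\end{equation}
Indeed, the bounds at step $k+1$ give $0\le Y_{\bar v}(h,a)\le c_k\Gamma_k$, and $c_k\Gamma_k+B_k=c_{k-1}\Gamma_k$.

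Running through all blocks defines $\pi$ everywhere and $v$ at all active steps. At the passive steps of block $i$, now define $v(h)=\max_aY_v(h,a)$, going backward from the values at step $k_i^+$ chosen in block $i+1$. By \eqref{eq:bound}, those values lie in $[0,\Gamma_{k_i}^+]$. Hence $0\le Y_v-Y_{\bar v}\le s_k$ at each active step $k$. Also $0\le v(h)\le\Gamma_k$ at every step $k$.

With \eqref{eq:lower}, we obtain $Y_v(h,a)\le v(h)$ for all $h$ and $a$. For $h$ at step $k$, define the computable numbers
\begin{align*}
p(h,a)&=\min\big\{1,\ (v(h)-Y_v(h,a))/B_k\big\}\in[0,1],\\
R(h,a)&=Y_v(h,a)+B_k\,p(h,a)=\min\{v(h),\ Y_v(h,a)+B_k\}.
\end{align*}
At an active step, \eqref{eq:upper} gives $R(h,a)=v(h)$ whenever $\pi(a\mid h)>0$. At a passive step, the same equality holds for a maximizer of $Y_v(h,\cdot)$. Therefore
\begin{equation}\label{eq:bellman}
v(h)=\max_aR(h,a)\qquad\text{for every }h .
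\end{equation}

\emph{Choosing the prior.} Let $\kappa_k$ be the environment that follows $\nu^\pi$ before step $k$. At step $k$ it answers $e^1$ with probability $p(h,a)$ and $e^0$ otherwise, and it repeats that percept forever. By Lemma~\ref{lem:tables}, $\kappa_k$ is a mixture of tables of depth $k$, under a distribution $P_k$ that is computable uniformly in $k$. Put
\[
w=(1-\delta)\rho+\sum_k\varepsilon_kP_k,\qquad\xi=(1-\delta)\nu^\pi+\sum_k\varepsilon_k\kappa_k .
\]
Both are computable, $w$ is normalized, and \eqref{eq:reflect} holds.

\emph{Optimality.} Let $h$ be at step $k$. The components $\kappa_j$ with $j<k$ already give constant rewards. They contribute to $\xi(h)Q_\xi(h,a)$ an amount $Z(h)$ that does not depend on the plan. Every other component gives $h$ probability $\nu^\pi(h)$. At a step $t\ge k$, the components that still follow $\nu^\pi$ have total weight $c_t$. The component $\kappa_t$ has expected return $\Gamma_tp(h_t,a_t)$ from step $t$ on, where $h_t$ is the history at that step. So
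\[
\xi(h)Q_\xi(h,a)=Z(h)+\nu^\pi(h)\sup_{\sigma:\,\sigma(h)=a}\Ex^\sigma_{\nu^\pi}\Big[\sum_{t\ge k}\big(c_t\gamma_tr(e_t)+B_tp(h_t,a_t)\big)\Bigm|h\Big].
\]
By repeated use of \eqref{eq:bellman}, $R(h,a)$ equals this supremum with the sum stopped at any step $n\ge k$ and with $v(h_{n+1})$ added. Both $v(h_{n+1})$ and the omitted terms tend to $0$ uniformly. Hence the supremum is $R(h,a)$, and $Q_\xi(h,\cdot)$ has the same maximizers as $R(h,\cdot)$. It follows that $\pi$ is optimal for $\xi$ at every active step, and so on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
The program will reward the agent for guessing a bit that is read from a copy of the agent one decision later. A Turing machine supplies the bit at the far end of this chain.

\emph{Parameters.} In case (a), fix $k_0$ and $\alpha\in(0,1]$ such that $\Gamma_k^+\ge\alpha\Gamma_k$ for all $k\in S$ with $k\ge k_0$, and put $\varepsilon=\alpha/10$. In case (b), fix $k_0$ such that $m(k)>k$ for all $k\ge k_0$, and put $\varepsilon=1/10$. In either case, for $k\in S$ with $k\ge k_0$ we can compute an integer $n(k)$ with
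\[
k^+\le n(k)\le m(k),\qquad\sum_{t=k^+}^{n(k)}\gamma_t\ge0.9\,\Gamma_k^+ .
\]

The \emph{bit} $\bar a$ of an action is $0$ if $a=0$, and $1$ otherwise. For $h$ at step $k$ we define a \emph{reading} $y(h)\in[0,1]$. In case (a), $y(h)$ is the probability that $\pi(\cdot\mid h)$ gives to actions with bit $1$. In case (b), put
\[
U_b(h)=\max_{a:\,\bar a=b}\ \gamma_k\sum_e\xi(e\mid ha)\,r(e),
\]
and let $y(h)$ be the point of $[0,1]$ nearest to
\[
\frac12+\frac{U_0(h)-U_1(h)}{\min\{\gamma_k,\gamma_{k+1}\}} .
\]
In both cases, $y(h)$ is a computable function of entries at step $k$.

For a history $u$, an index $i\ge0$ and a step $k\ge|u|+i+3$, let $h(u,i,k)$ be the history at step $k$ that continues $u$ with the actions $0^i\,1\,0^{k-|u|-i-3}\,1$ and with percepts $e^0$. Define
\[
z(u,i,k)=\begin{cases}b,&\text{if $\varphi_i(i)$ outputs $b\in\{0,1\}$ within $k$ computation steps,}\\ y(h(u,i,k)),&\text{otherwise.}\end{cases}
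\]

\emph{The program.} The program $q^*$ works in rounds. Let $u$ be the history at the start of a round. The program answers $e^0$ up to and including the second action with bit $1$ in the round. Let $i$ be the number of actions of the round that precede the first such action. Let $k$ be the step after the second, $h$ the history at step $k$, and $a$ the action taken there.

If $k\notin S$ or $k<k_0$, the program answers $e^0$ and the round ends. Otherwise the round lasts through step $n(k)$, and its remaining actions are ignored. The program answers $e^1$ with the following probability, and $e^0$ otherwise.
\begin{itemize}
\item At steps $k,\dots,k^+-1$, the probability is $0$ in case (a). In case (b) the only such step is $k$, and the probability is the mass that $\pi(\cdot\mid h)$ gives to actions whose bit differs from $\bar a$.
\item At steps $k^+,\dots,n(k)$, the probability is $z(u,i,k^+)$ if $\bar a=1$, and $1-z(u,i,k^+)$ if $\bar a=0$.
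\end{itemize}
These rules define a predictor. Each of its entries is a computable function of entries at the same or earlier steps, so (M1) and (M2) hold. In case (a), only $\pi$ is used.

\emph{Locking.} Let $(\pi,\xi)$ be a reflective agent on $S$, for any prior on a model containing $q^*$. Put $\mu=\dbl{q^*}^{\pi,\xi}$. By \eqref{eq:reflect} and Lemma~\ref{lem:tables}, Lemma~\ref{lem:lock} applies to $\mu$, $\xi$ and $\varepsilon$. Start from a locked history and repeat action $1$, choosing percepts by the first item of that lemma. This ends the current round, and gives a locked history $u$ at which a new round starts. Fix $u$. Along each $h(u,i,k)$, the only percept that $\mu$ allows after $u$ is $e^0$. So all the histories $h(u,i,k)$ are locked.

\emph{One link of the chain.} Let $k\in S$ with $k\ge\max\{k_0,|u|+i+3\}$, and put $h=h(u,i,k)$. We claim that
\begin{equation}\label{eq:link}
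z(u,i,k^+)=b\in\{0,1\}\quad\Longrightarrow\quad y(h)=b .
\end{equation}
Call an action at $h$ \emph{right} if its bit is $b$, and \emph{wrong} otherwise. Consider the expected return from steps $k^+,\dots,m(k)$ under any plan. Under $\mu$, it is at least $0.9\,\Gamma_k^+$ after a right action and at most $0.1\,\Gamma_k^+$ after a wrong one. Since $h$ is locked, under $\xi$ it is at least $0.8\,\Gamma_k^+$ and at most $0.2\,\Gamma_k^+$, respectively.

In case (a), the steps before $k^+$ give no reward under $\mu$. Under $\xi$ they therefore contribute at most $\varepsilon\Gamma_k\le0.1\,\Gamma_k^+$. Every right action beats every wrong action by at least $\Gamma_k^+/2$. So $\pi$ uses only right actions, even if it is allowed a loss of $\Gamma_k^+/3$, and $y(h)=b$.

In case (b), suppose first that $\pi$ uses a wrong action $a$ at $h$. Since $a$ is optimal,
\[
U_{1-b}(h)+0.2\,\Gamma_k^+\ge Q_\xi(h,a)\ge U_b(h)+0.8\,\Gamma_k^+ .
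\]
This gives $U_{1-b}(h)-U_b(h)\ge0.6\,\gamma_{k+1}$. Suppose instead that $\pi$ uses only right actions at $h$. Then at step $k$ the environment $\mu$ pays $1$ for wrong actions and $0$ for right ones. Since $h$ is locked, $U_{1-b}(h)-U_b(h)\ge0.8\,\gamma_k$. In both situations the difference exceeds $\frac12\min\{\gamma_k,\gamma_{k+1}\}$, so $y(h)=b$. This proves \eqref{eq:link}.

\emph{The whole chain.} Let $k(i)$ be the least element of $S$ that is at least $\max\{k_0,|u|+i+3\}$. Suppose that $\varphi_i(i)=b\in\{0,1\}$. Then $z(u,i,k)=b$ for all large $k$. For $k\in S$ with $k\ge k(i)$, if $z(u,i,k^+)=b$, then \eqref{eq:link} gives $y(h(u,i,k))=b$. Hence $z(u,i,k)=b$, whichever clause of its definition applies. Downward induction along $S$ yields
\[
y\big(h(u,i,k(i))\big)=b .
\]

Now take an oracle that computes $(\pi,\xi)$, or just $\pi$ in case (a). On input $i$, compute a rational within $1/4$ of $y(h(u,i,k(i)))$. Output $1$ if it exceeds $1/2$, and $0$ otherwise. The only further information used is the fixed finite history $u$. This function is total and agrees with $\varphi_i(i)$ whenever $\varphi_i(i)\in\{0,1\}$. So the oracle has PA degree.
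\end{proof}

\end{document}
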